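# A direct proof of error control for sequential algorithmic modification with test data reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer who submits successive modifications of a model to the same test dataset can overfit to it, even when each test returns only one bit. Feng et al. (2022) proposed two procedures for this setting that recycle alpha and adjust for correlation. They derive control of the family-wise error rate from closed testing and consonance. We replace that machinery with one cancellation in a finite sum and a union bound. This proves their theorem on prespecified model updates in full generality. It also proves their theorem on fixed sequence tests under a condition met by one-sided Z-tests with any correlation structure. Some condition is unavoidable there: a two-step example shows that the fixed sequence theorem is false for arbitrary p-values.

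## 1 Introduction

A change to a deployed machine learning model should pass a hypothesis test before it is approved. When fresh test data are scarce, one dataset may have to serve for many changes. Each verdict then influences the next proposal, and the usual error guarantees no longer apply.

One remedy is to release only the verdict. The developer's strategy becomes a binary tree of hypotheses, and a Bonferroni correction over the tree controls the family-wise error rate (FWER). Feng et al. (2022) gain power by using sequentially rejective graphical procedures (SRGPs), which pass the alpha of a rejected hypothesis on to later ones. Their procedure `fsSRGP` also exploits correlation within a run of failed proposals. Their procedure `presSRGP`, the most powerful in their experiments, exploits correlation with a prespecified sequence of models. Their Theorems 1 and 2 assert that these two procedures control the FWER.

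Their proofs convert the adaptive procedure into a prespecified graph and invoke the fact that its weights do not depend on the order in which nodes are deleted. They then construct a test of every intersection hypothesis, argue that the thresholds are monotone, and apply the theory of consonant closed tests.

In this paper, we show that these steps can all be dropped. The first wrong approval can only occur at a true null hypothesis preceded by correct approvals, and the recycled weights of all such hypotheses add up to at most the initial weight. This follows the pattern of hierarchical testing (Meinshausen, 2008; Ehm et al., 2010). Each theorem then takes a few lines and uses no external result.

We obtain Theorem 2 at its original strength. Theorem 1 cannot be proved for arbitrary p-values, because it fails for two-sided Z-tests. Our arguments cover one-sided Z-tests with any correlation, as well as every instance in which the monotonicity claimed in the original proof holds. Theorem numbers and comments refer to the arXiv version of Feng et al. (2022).

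## 2 Problem Setup

A developer proposes $T$ modifications in turn and learns only whether each is approved (1) or not (0). A history, or *node*, is a binary string $a$ of length $|a|<T$. After history $a$, the developer submits a modification with null hypothesis $H_a$ (that it is unacceptable) and p-value $p_a$.

We condition throughout on the training data and the developer's random seeds, which are independent of the test data. Each $H_a$ is then a fixed hypothesis, and $p_a$ is defined whether or not $a$ is reached. Averaging our bounds gives the same bounds for randomized strategies.

Write $\Pr$ for probability under the true distribution, and call $a$ *null* if $H_a$ is true. An approval at a null node is *wrong*. The FWER is the probability of at least one wrong approval. The set of null nodes is arbitrary, so all control is in the strong sense.

### 2.1 Sequentially rejective graphical procedures (SRGPs)

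If $a=(b,1,0,\dots,0)$, with zero or more trailing zeros, we call $b=\pi(a)$ the *parent* of $a$. It is the most recently approved node. Strings containing no 1 have no parent. The *ancestors* $\pi(a),\pi(\pi(a)),\dots$ are exactly the nodes approved on the way to $a$.

Each node has an initial weight $w_a\ge0$, with $\sum_a w_a\le1$. A node with a parent also inherits a fraction $g_a\ge 0$ of the parent's weight, where $\sum_{a:\pi(a)=b}g_a\le1$ for every $b$. The developer may choose $g_a$ on reaching $a$. The weight available at $a$ is

$$
W_a=w_a+g_aW_{\pi(a)}, \tag{1}
$$

where the last term is absent if $a$ has no parent.

> **Algorithm 1.** Start from the empty history $a=()$ and repeat $T$ times:
> 1. Compute $W_a$ from (1), and compute a significance threshold $c_a$.
> 2. Approve the modification if and only if $p_a\le c_a$.
> 3. Append the verdict to $a$.

This is Algorithm 1 of Feng et al. (2022). Their set $I_t$ of remaining hypotheses is determined by the history $a_t$, and a node's weight changes only when that node is reached. We therefore write $W_{a_t}$ and $c_{a_t}$ for their $w_{a_t}(I_t)$ and $c_{a_t}(I_t)$. As in their theorems, thresholds are computed from exact probabilities. Thus $W_a$ and $c_a$ are constants for each $a$.

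Let $F$ be the set of null nodes with no null ancestor. The only facts we need about the graph are that the first wrong approval lies in $F$ and that

$$
\sum_{a\in F}W_a\le\sum_a w_a. \tag{2}
$$

These make up Lemma 1. The proofs are collected in Appendix A.

### 2.2 Bonferroni-based SRGPs

The simplest threshold is $c_a=\alpha W_a$. A union bound over $F$ together with (2) gives FWER at most $\alpha$ (Corollary 1). The next two procedures need only a different choice of events in this union bound.

### 2.3 SRGPs with fixed sequence tests

Nodes with a common parent form a *subgroup*, as do the nodes with no parent. Let $K_a$ consist of the members of $a$'s subgroup that are shorter than $a$. They have the same ancestors as $a$. If $a$ is reached, all of them have been tested and none has been approved.

Write $H_K=\bigcap_{b\in K}H_b$. In `fsSRGP`, the threshold $c_a$ is the supremum of the values $c$ such that

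$$
\Pr\big(p_b>c_b\ \forall b\in K,\ \ p_a<c \;\big|\; H_{K\cup\{a\}}\big)\ \le\ \alpha\Big(W_a+\sum_{b\in K_a\setminus K}W_b\Big)
\qquad\text{for all }K\subseteq K_a. \tag{3}
$$

This rule involves only null laws, although the earlier hypotheses in a subgroup may be false. For one-sided tests, the null law is that of the p-values $q_a$ obtained by centering each statistic at its true parameter value. We record the properties of these centered p-values that we use.

**Condition 1.** There are random variables $q_a$ without atoms, defined jointly with the $p_a$, such that:

1. $q_a\le p_a$ if $a$ is null, and $q_a\ge p_a$ otherwise;
2. for every set $K$ within a subgroup, the law of $(q_b)_{b\in K}$ is the null law of $(p_b)_{b\in K}$ used in (3), or one of those laws if (3) is imposed over a composite null.

Appendix B verifies this for one-sided Z-tests, with correlations of either sign.

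**Theorem 1.** *Under Condition 1, Algorithm 1 with the thresholds (3) has FWER at most $\alpha$.*

### 2.4 SRGPs with prespecified model updates

In `presSRGP`, the developer also prespecifies $T$ hypothetical model updates. Let $\xi_t$ be the empirical performance of the $t$-th update minus its true performance. These updates are never tested, and they neither pass on nor inherit weight. They hold fixed weights $v_t\ge0$, with

$$
\sum_t v_t+\sum_a w_a\le1.
$$

The critical values $z_t$ and thresholds $c_a$ are chosen to satisfy

$$
\Pr\big(\xi_s>z_s\ \forall s<t,\ \ \xi_t\le z_t\big)\le\alpha v_t, \tag{4}
$$

$$
\Pr\big(\xi_s>z_s\ \forall s\le |a|+1,\ \ p_a\le c_a\big)\le\alpha W_a\quad\text{whenever }H_a\text{ is true}. \tag{5}
$$

Feng et al. take the largest such values. The next theorem allows any such values, and it does not use Condition 1.

**Theorem 2.** *Algorithm 1 with thresholds satisfying (4) and (5) has FWER at most $\alpha$.*

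## 3 The scope of the fixed sequence theorem

### 3.1 Failure of FWER control for arbitrary p-values

The original statement of Theorem 1 places no restriction on the tests. The following result shows that some restriction is needed, even when every null law in (3) is unique and known exactly.

**Proposition 1.** *For every $\alpha\in(0,1)$, there is an instance with $T=2$ and two-sided Z-tests of known covariance in which Algorithm 1 with the thresholds (3) has FWER greater than $\alpha$.*

In the example, the first hypothesis is false and its weight is spent twice. The weight is recycled after an approval, and it inflates the next threshold after a failure. At $\alpha=0.1$, one choice of weights gives an FWER of about $0.131$.

### 3.2 Assessing monotonicity

The original proof defines a threshold $c_a(I)$ for every set $I$ of remaining nodes. It requires $c_a(I)\le c_a(J)$ whenever $a\in J\subseteq I$.

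Let $I$ be the set remaining when $a$ is reached, and let $J=I\setminus K_a$. Deleting $b\in K_a$ sends weight only to strings that begin with $(b,1)$, so the weight of $a$ is still $W_a$. In $J$, the node $a$ comes first in its subgroup, and (3) reduces to the Bonferroni constraint

$$
\Pr(p_a<c\mid H_a)\le\alpha W_a.
$$

Monotonicity therefore forces $c_a$ to obey this constraint. For p-values without atoms under the null, every such instance is already covered by Corollary 1. (Appendix B discusses atoms.)

It also follows that monotonicity fails whenever `fsSRGP` improves on the Bonferroni constraint, even for one-sided tests. The step at fault is the second inequality in the original induction, where the weights of the deleted nodes drop out of the sum. Our proof of Theorem 1 covers these one-sided cases because it never compares thresholds across sets.

## 4 Related Work

Restricting feedback to protect a reused test set is a standard device in adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015). Recently, Sun et al. (2026) gave a direct union bound over decision histories. Their levels sum to at most $\alpha$ over all histories, so their argument does not address recycling or correlation adjustments. The procedures studied here are due to Feng et al. (2022), who build on Bretz et al. (2009). We also keep two ideas from their proofs: conditioning on the strategy, and splitting according to whether some $\xi_t$ crosses its critical value.

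The closest arguments come from hierarchical testing. Meinshausen (2008) and Ehm et al. (2010) take a union bound over the first true nulls along the branches of a tree, and Ehm et al. bound the total level of those nulls by induction on depth. Lemma 1 is a variant of their argument in which weight may enter at every node and a cancellation replaces the induction. Tian and Ramdas (2021) give a direct proof for online Bonferroni-based recycling, and we claim no novelty for Corollary 1. The sequential rejection principle of Goeman and Solari (2010) also avoids closed testing, but it requires monotone thresholds.

Calibrating the probability of a first crossing, as in (3) and (4), goes back to alpha spending (Lan and DeMets, 1983) and was used for ordered endpoints by Huque and Alosh (2008). Bretz et al. (2011) noted that correlation adjustments can destroy consonance. Centering one-sided statistics at the true parameters is also standard; see Romano and Wolf (2005). Our contribution is to combine these elementary devices into proofs for the two correlation-adjusted procedures, and to give the counterexample. We know of no earlier proofs of the two theorems apart from those in the source.

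## 5 Conclusion

Error control for these SRGPs follows from one observation: the weight that non-null nodes pass on cancels when (1) is summed, which leaves at most the initial weight for the possible first errors. This proves the guarantee for `presSRGP` as originally stated and the guarantee for `fsSRGP` under Condition 1.

For tests outside Condition 1, `fsSRGP` can be repaired by imposing the $K=K_a$ constraint of (3), with $p_a\le c_a$ in place of $p_a<c$, under every distribution in $H_a$. The first wrong approval then occurs at $a\in F$ with probability at most $\alpha W_a$, and (2) applies. How much power this repair retains is a question for future work.

## Appendix A: Proofs

**Lemma 1.** *The first wrong approval, if there is one, occurs at a node of $F$. Moreover, $\sum_{a\in F}W_a\le\sum_a w_a$.*

*Proof.* The ancestors of a reached node were all approved earlier. At the first wrong approval, none of them can be null, so that node is in $F$.

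Let $S$ be the set of nodes with no null ancestor, so that $F$ is the set of null nodes in $S$. If a node of $S$ has a parent, that parent lies in $S\setminus F$. Each parent passes on at most its own weight, so summing (1) over $S$ gives

$$
\sum_{a\in S}W_a\ \le\ \sum_a w_a+\sum_{b\in S\setminus F}W_b .
$$

Subtract the last sum from both sides. ∎

**Corollary 1.** *If $\Pr(p_a\le c_a)\le\alpha W_a$ at every null node, then the FWER is at most $\alpha$. In particular, this holds for valid p-values with $c_a=\alpha W_a$.*

*Proof.* By Lemma 1, $\mathrm{FWER}\le\sum_{a\in F}\Pr(p_a\le c_a)\le\alpha\sum_{a\in F}W_a\le\alpha$. ∎

**Proof of Theorem 1.** Define

$$
E_a=\{q_b>c_b\ \forall b\in K_a,\ \ q_a\le c_a\}.
$$

Take $K=K_a$ in (3) and let $c\uparrow c_a$. By Condition 1(2) and the absence of atoms, $\Pr(E_a)\le\alpha W_a$.

Suppose the first wrong approval occurs at $a\in F$. Then $q_a\le p_a\le c_a$, so there is an earliest $b\in K_a\cup\{a\}$ with $q_b\le c_b$, and $E_b$ occurs. If $b\ne a$, then $b$ was not approved, so $q_b\le c_b<p_b$ and Condition 1(1) shows that $b$ is null. In either case $b$ is null and has the same ancestors as $a$, so $b\in F$. By Lemma 1,

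$$
\mathrm{FWER}\le\sum_{b\in F}\Pr(E_b)\le\alpha\sum_{b\in F}W_b\le\alpha. \qquad ∎
$$

**Proof of Theorem 2.** Let $B$ be the event that $\xi_t\le z_t$ for some $t\le T$. Splitting on the first such $t$ and using (4) gives $\Pr(B)\le\alpha\sum_t v_t$. For $a\in F$, (5) gives $\Pr(B^c,\ p_a\le c_a)\le\alpha W_a$. By Lemma 1,

$$
\mathrm{FWER}\le\Pr(B)+\sum_{a\in F}\Pr(B^c,\ p_a\le c_a)\le\alpha\sum_t v_t+\alpha\sum_a w_a\le\alpha. \qquad ∎
$$

**Proof of Proposition 1.** Let $U$ and $V$ be independent standard normal variables, with distribution function $\Phi$. At the three nodes, use the statistics

$$
Z_{()}=\mu_{()}+U,\qquad Z_{(0)}=\mu_{(0)}+U,\qquad Z_{(1)}=\mu_{(1)}+V.
$$

These can be realized as standardized means of IID Gaussian vectors. Test $H_a:\mu_a=0$ with $p_a=2\Phi(-|Z_a|)$. For $0<\beta\le\alpha$, set

$$
w_{()}=\beta/\alpha,\qquad w_{(0)}=1-\beta/\alpha,\qquad w_{(1)}=0,\qquad g_{(1)}=1.
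$$

The nodes $()$ and $(1)$ come first in their subgroups, so $c_{()}=c_{(1)}=\beta$. At $(0)$, the constraint for $K=\emptyset$ is $c\le\alpha$. Under $H_{()}\cap H_{(0)}$, the two p-values are equal and uniform, so the other constraint is $\Pr(\beta<p_{(0)}<c)\le\alpha-\beta$. Hence $c_{(0)}=\alpha$.

Now put $z=\Phi^{-1}(1-\beta/2)$, and let the true means be $\mu_{()}=2z$ and $\mu_{(0)}=\mu_{(1)}=0$. The first modification fails exactly when $-3z<U<-z$, which has probability

$$
r=\Phi(-z)-\Phi(-3z)>0.
$$

On that event $p_{(0)}<\beta\le\alpha$, so a wrong approval follows. Otherwise, node $(1)$ is tested, and by independence it is wrongly approved with probability $\beta$. Therefore

$$
\mathrm{FWER}=r+(1-r)\beta.
$$

This exceeds $\alpha$ at $\beta=\alpha$, and by continuity also for slightly smaller $\beta$. For $\alpha=0.1$ and $\beta=0.09$, it is about $0.131$. ∎

The example does not depend on treating the initial run of failures as a subgroup. One can prepend an independent test that holds all the weight and whose false null is rejected with probability close to one. The weights $\beta/\alpha$ and $1-\beta/\alpha$ then serve as its outgoing fractions.

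## Appendix B: Hypothesis test details

### B.1 Testing for an improvement in performance

Let $H_a:\theta_a\le\delta_a$, where $\theta_a$ is the true improvement and $\delta_a$ is the required margin. Suppose the estimates $\hat\theta_a$ are jointly Gaussian with means $\theta_a$ and an arbitrary known covariance matrix, with variances $\sigma_a^2>0$. Set

$$
p_a=1-\Phi\Big(\frac{\hat\theta_a-\delta_a}{\sigma_a}\Big),\qquad
q_a=1-\Phi\Big(\frac{\hat\theta_a-\theta_a}{\sigma_a}\Big).
$$

Each $q_a$ is uniform. We have $q_a\le p_a$ when $\theta_a\le\delta_a$, and $q_a\ge p_a$ otherwise. The law of $(q_b)_{b\in K}$ is that of $(p_b)_{b\in K}$ at the boundary point where $\theta_b=\delta_b$ for all $b\in K$. Thus Condition 1 holds, whether (3) is imposed at that point or over the whole composite null.

The same verification applies to any continuous one-sided statistics, studentized or not, that are calibrated with the joint law of their centered versions. If (5) is calibrated with $q_a$ in place of $p_a$, it also holds for $p_a$, since $q_a\le p_a$ at null nodes.

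This Gaussian model is the one that Feng et al. use, as a large-sample approximation, to calibrate their AUC tests. Neither their theorems nor ours account for the error of that approximation. We do not claim Condition 1 for their combined test of calibration and AUC.

### B.2 Testing with discrete p-values

Theorem 2 and Corollary 1 allow atoms. In Theorem 1, atoms matter only because (3) uses $p_a<c$ while the algorithm approves when $p_a\le c_a$. With atoms, this mismatch already breaks error control at $T=1$: a null p-value uniform on $\{1/2,1\}$ receives the threshold $1/2$ for every $\alpha<1/2$. For discrete tests, write $p_a\le c$ in (3) and choose any $c_a$ that satisfies the constraints. Then $\Pr(E_a)\le\alpha W_a$ holds directly, and the proof of Theorem 1 goes through with atoms allowed.
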